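\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\order}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
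\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Pii}{\boldsymbol{\Pi}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\tA}{\widetilde{\A}}
\newcommand{\tP}{\widetilde{\PP}}
\newcommand{\tU}{\widetilde{\U}}
\newcommand{\tV}{\widetilde{\V}}
\newcommand{\tS}{\widetilde{\Sig}}
\newcommand{\hK}{\widehat{\K}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\LLL}{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{The Optimal Sketch Size for One-Pass Low-Rank Approximation\\ in the Frobenius and Trace Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

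\begin{document}
\maketitle

\begin{abstract}
One-pass kernel methods keep a single product $\K\Om$ of the kernel matrix with a random matrix and rebuild a rank $r$ approximation from it. To come within a factor $1+\eps$ of the best Frobenius error, the analyses known to us need order $r/\eps^2$ columns, whereas $\order(r/\eps)$ are enough with a second pass. We show that the second pass can be dropped. With $\order(r/\eps)$ Gaussian columns and any fixed success probability, one pass gives a positive semidefinite rank $r$ matrix that is within $1+\eps$ of optimal in the Frobenius norm, the trace norm and every Schatten norm between them. The same count of non-adaptive matrix--vector products suffices for arbitrary rectangular matrices, and Hadamard sketches of kernel matrices lose only logarithmic factors. For large matrices, no method based on one product can improve the order $r/\eps$, and no dimension-free bound exists for Schatten norms above the Frobenius norm. In contrast, the Nystr\"om formula and the classical one-pass eigenvalue decomposition can need $\Omega(\sqrt n)$ columns to reach any constant factor in the Frobenius norm.
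\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
\label{sec:introduction}
A kernel matrix $\K$ on $n$ data points has $n^2$ entries, which are often too many to keep and expensive to recompute. One remedy is to generate the columns once, accumulate a sketch $\W=\K\Om$ with a random $\Om\in\R^{n\times m}$, and extract a factorization $\K\approx\Y^T\Y$ of rank $r$. A linear method such as K-means is then run on the columns of $\Y$. The memory is $\order(nm)$, so the number of columns $m$ is the quantity to minimize.

Pourkamali-Anaraki and Becker~\cite{PB} proposed this pipeline for kernel clustering. Their theorem bounds the loss in the clustering objective by the trace norm of $\K-\Y^T\Y$. Their experiments report the Frobenius norm, and find that a small one-pass sketch is nearly as accurate as the exact eigenvalue decomposition. It is natural to ask whether this can be guaranteed. The error bounds of~\cite{HMT}, to which they refer, concern an algorithm that makes two passes and reaches relative error $\eps$ with $\order(r/\eps)$ columns. For one pass, the best Frobenius bound that we know of is $\order(r/\eps^2)$.

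The purpose of this paper is to close that gap. We prove that $\order(r/\eps)$ Gaussian columns suffice in one pass, for the Frobenius norm and the trace norm simultaneously, with no assumption on the spectrum (Theorem~\ref{thm:main}). The result holds for every rectangular matrix when products with the matrix and its transpose are allowed. Together with a matching lower bound for large matrices (Theorem~\ref{thm:lower}), it shows that the number of non-adaptive matrix--vector products needed for low-rank approximation in these norms is $\Theta(r/\eps)$.

The reconstruction formula matters. The one used in~\cite{PB} can be off by a factor of order $\sqrt n/m$ in the Frobenius norm (Proposition~\ref{prop:fail}). The one that we analyze is also known~\cite{CW,TYUC1}: it splits the columns into two independent groups and truncates only at the end. Earlier analyses treat this truncation as a source of additional error. Our main tool, a perturbation bound that needs no spectral gap (Theorem~\ref{thm:pert}), shows that it removes all but an $\order(r/m)$ share of the error introduced by sketching.

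\subsection{Notation}
Bold capitals are matrices and bold lower-case letters are vectors. The singular values of $\A$ are $\sigma_1(\A)\ge\sigma_2(\A)\ge\cdots$, continued by zeros. We write $[\A]_r$ for a rank $r$ truncated singular value decomposition (SVD), with ties broken arbitrarily, and $\A^\dagger$ for the pseudoinverse. The spectral, Frobenius, trace and Schatten $p$-norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$, and $\langle\A,\B\rangle=\trace(\A^T\B)$. For symmetric $\M$, the matrix $\M_+$ is obtained by setting the negative eigenvalues to zero. All projectors are orthogonal, a Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries, and arithmetic is exact.

Let $\FFF$ be the class of concave nondecreasing functions $f$ on $[0,\infty)$ with $f(0)=0$. We measure errors by
\[
\Phi_f(\EE)=\sum_i f\big(\sigma_i(\EE)^2\big),\qquad f\in\FFF .
\]
The choice $f(x)=x^{p/2}$ with $0<p\le2$ gives $\|\EE\|_{(p)}^p$. In particular, the class includes $\|\EE\|_F^2$ and $\|\EE\|_*$.

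%----------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
\subsection{Kernel K-means with an Approximate Kernel}
Describe a partition of the data into $K$ clusters by its normalized indicator matrix $\CC\in\R^{K\times n}$, so that $\CC^T\CC$ is a projector. The Kernel K-means objective is $\LLL(\CC)=\trace(\K)-\langle\K,\CC^T\CC\rangle$. Let $\CC^*$ be optimal for $\K$, and let $\widehat\CC$ be optimal for $\hK=\Y^T\Y$. Then
\begin{equation}\label{eq:cluster}
\LLL(\widehat\CC)-\LLL(\CC^*)\le\big\langle\K-\hK,\;\CC^{*T}\CC^*-\widehat\CC^T\widehat\CC\big\rangle\le\|\K-\hK\|_* .
\end{equation}
This is the bound of~\cite[Theorem 1]{PB}; its factor $2$ can be omitted because a difference of projectors has spectral norm at most one. The benchmark for $\hK$ is therefore the exact truncation $[\K]_r$, which minimizes every $\Phi_f(\K-\hK)$ over matrices of rank at most $r$.

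\subsection{Gaussian Sketches}
We use three standard facts. Let $\G\in\R^{a\times b}$ be Gaussian, let $\M$ be fixed, and let $z\ge0$. Each of the following holds with probability at least $1-e^{-z^2/2}$ (see~\cite[Propositions 10.1 and 10.3]{HMT} and~\cite[Theorem II.13]{DS}):
\begin{align}
\|\G\M\|_2&\le\|\M\|_F+(\sqrt a+z)\|\M\|_2,\label{eq:G1}\\
\sigma_b(\G)&\ge\sqrt a-\sqrt b-z\qquad(a\ge b).\label{eq:G2}
\end{align}
Next, split an SVD of $\A$ into a leading and a trailing part, $\A=\U_1\Sig_1\V_1^T+\U_2\Sig_2\V_2^T$. If $\V_1^T\Om$ has full row rank and $\Q$ is an orthonormal basis for the range of $\A\Om$, then~\cite[Theorem 9.1]{HMT}
\begin{equation}\label{eq:range}
\|(\I-\Q\Q^T)\A\|_2^2\le\|\Sig_2\|_2^2+\|\Sig_2\V_2^T\Om\,(\V_1^T\Om)^\dagger\|_2^2 .
\end{equation}

\subsection{Prior Work on One-Pass Low-Rank Approximation}\label{sec:prior}
The randomized SVD computes $\A\Om$ and then $\Q^T\A$. It attains relative Frobenius error $\eps$ with $\order(r/\eps)$ products, but it needs two passes~\cite{Sarlos,HMT}; see~\cite{EW} for a recent sharp analysis and~\cite{EKN} for a survey. Krylov methods have a better dependence on $\eps$ at the price of many passes~\cite{MM,BCW}.

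In one pass, the usual construction takes $\A\Om$ and $\Ps^T\A$, where $\Om$ and $\Ps$ are independent with $m_1$ and $m_2$ columns, and forms
\begin{equation}\label{eq:GN}
\tA=\Q(\Ps^T\Q)^\dagger\Ps^T\A,\qquad \Q=\text{an orthonormal basis for the range of }\A\Om .
\end{equation}
This goes back to~\cite{WLRT,CW}, and is now called the generalized Nystr\"om approximation~\cite{Nak}. For Gaussian sketches, Tropp et al.~\cite{TYUC1} prove
\[
\Ex\|\A-\tA\|_F^2\le\Big(1+\frac{r}{m_1-r-1}\Big)\Big(1+\frac{m_1}{m_2-m_1-1}\Big)\|\A-[\A]_r\|_F^2 .
\]
Making both factors $1+\order(\eps)$ requires $m_2$ of order $r/\eps^2$, even before truncation to rank $r$. An output of rank $r$ can be obtained with $\order(r/\eps^2)$ products by combining the projection-cost preserving sketches of~\cite{CEMMP} with sketched regression. Boutsidis, Woodruff and Zhong~\cite{BWZ} reduce the \emph{storage} for an $n\times d$ matrix to $\order((n+d)r/\eps)+\mathrm{poly}(r/\eps)$. They add a two-sided sketch whose sides exceed $r/\eps$ by further powers of $1/\eps$, so the number of products does not decrease. Our bound reduces that number, and it also removes the additive term in the storage.

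For positive semidefinite matrices, the truncated Nystr\"om approximation with $\order(r/\eps)$ Gaussian columns is already known to be near-optimal in the trace norm~\cite{TYUC2}; see~\cite{WGM} for consequences in kernel clustering. That case of our theorem is thus not new. To our knowledge, the one-pass bound $\order(r/\eps)$ is new for $1<p\le2$ even for kernel matrices, and for all $1\le p\le2$ for general matrices.

Our proof borrows several ideas. Identity~\eqref{eq:excess} is the decomposition of the excess risk of PCA used by Rei\ss{} and Wahl~\cite{RW}. O'Rourke, Vu and Wang~\cite{OVW} exploit the fact that random noise is small on a fixed low-dimensional subspace. Price, Song and Woodruff~\cite{PSW} observe that sketched regression is unusually accurate in each fixed direction.

%----------------------------------------------------------------------
\section{Truncation of a Perturbed Matrix}\label{sec:pert}
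In this section we compare $[\tA]_r$ with $[\A]_r$ for an arbitrary approximation $\tA=\A+\N$ of $\A\in\R^{n\times d}$. No randomness is involved.

We would like the excess squared error to be quadratic in $\tau=\|\N\|_2$. In general it is not. For $\A=\diag(1+\tau,1)$, $\N=\diag(-\tau,\tau)$ and $r=1$, truncation keeps the wrong direction and the excess is at least $2\tau$. A sketch with $m$ columns gives $\tau$ of relative size $m^{-1/2}$, so a loss that is linear in $\tau$ leads to $m\approx\eps^{-2}$. We show that the linear loss comes only from the block of $\N$ on which the singular values of $\A$ are close to the cutoff.

Write $\A=\sum_i\sigma_i\uu_i\vv_i^T$, where $\uu_1,\ldots,\uu_n$ is an orthonormal basis of $\R^n$. Assume that $\sigma:=\sigma_{r+1}>0$, and define
\[
J=\{i:\ \sigma/2\le\sigma_i\le2\sigma\},\qquad t=|\{i\in J:\ i>r\}| .
\]
Note that $|J|\le r+t$. Let $\U_J$, $\Sig_J$ and $\V_J$ hold the singular triplets indexed by $J$.

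\begin{thm}\label{thm:pert}
Let $1\le r\le\rho\le k$ and $\sigma=\sigma_{r+1}(\A)>0$. Suppose that $\N=\tA-\A$ satisfies
\begin{equation}\label{eq:hyp}
\|\N\|_2\le\tau,\qquad \|\U_J^T\N\V_J\|_2\le\tau\sqrt{\frac{\rho+t}{k}}+\frac{\tau^2}{\sigma}.
\end{equation}
Then, for every $f\in\FFF$,
\begin{equation}\label{eq:pert}
\Phi_f\big(\A-[\tA]_r\big)\le\Big(1+\frac{256\rho}{k}\Big)\Phi_f\big(\A-[\A]_r\big)+435\,\rho\,f(\tau^2).
\end{equation}
\end{thm}

\begin{proof}
Write $[\tA]_r=\tU\tS\tV^T$ with $r$ columns in $\tU$ and $\tV$. Put $\tP=\tU\tU^T$, $\PP=\sum_{i\le r}\uu_i\uu_i^T$ and $\Del=\tP-\PP$. The two errors to be compared are
\[
\EE=\A-[\tA]_r=(\I-\tP)\A-\tP\N\qquad\text{and}\qquad\EE_0=\A-[\A]_r .
\]
The two terms of $\EE$ have orthogonal column spaces, so
\begin{equation}\label{eq:pyth}
\|\EE\|_F^2\le\|\EE_0\|_F^2+\EEE+r\tau^2,\qquad\text{where }\EEE:=-\trace(\A\A^T\Del).
\end{equation}

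\emph{Step 1: the Frobenius norm.}
The number $\uu_i^T\Del\uu_i$ equals $-\|\Del\uu_i\|_2^2$ for $i\le r$ and $\|\Del\uu_i\|_2^2$ for $i>r$. Since $\trace(\Del)=0$, we may replace $\A\A^T$ by $\A\A^T-\sigma^2\I$ in the definition of $\EEE$. We obtain
\begin{equation}\label{eq:excess}
\EEE=\sum_{i=1}^n|\sigma_i^2-\sigma^2|\,\|\Del\uu_i\|_2^2,\qquad \|\Del\|_F^2=2\sum_{i>r}\|\Del\uu_i\|_2^2 .
\end{equation}
For $i\notin J$ we have $|\sigma_i^2-\sigma^2|\ge\frac34\max(\sigma_i,\sigma)^2$. With $\PP_J=\U_J\U_J^T$, it follows that
\begin{equation}\label{eq:off}
\|\Del(\I-\PP_J)\A\|_F^2\le\tfrac43\EEE,\qquad\sigma^2\|\Del(\I-\PP_J)\|_F^2\le\tfrac43\EEE .
\end{equation}
It also follows that $\|\Del\|_F^2\le2t+\frac83\EEE/\sigma^2$. Since $\rank(\Del)\le2r$ and $\|\Del\|_2\le1$, we have two bounds on the trace norm:
\begin{equation}\label{eq:nuc}
\|\Del\|_*\le2r,\qquad\|\Del\|_*\le\sqrt{2r}\,\|\Del\|_F\le2\sqrt{rt}+\tfrac52\sqrt{r\EEE}/\sigma .
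\end{equation}

The projector $\tP$ maximizes $\trace(\tA\tA^T\,\cdot\,)$ among projectors of rank $r$, so $\trace(\tA\tA^T\Del)\ge0$. Hence
\[
\EEE\le\trace\big((\tA\tA^T-\A\A^T)\Del\big)\le2\langle\N,\Del\A\rangle+r\tau^2 .
\]
Now decompose
\[
\Del\A=\Del(\I-\PP_J)\A+(\I-\PP_J)\Del\PP_J\A+\PP_J\Del\PP_J\A .
\]
The first two terms have rank at most $2r$. By~\eqref{eq:off} and $\|\PP_J\A\|_2\le2\sigma$, their Frobenius norms add up to at most $3\sqrt{4\EEE/3}$. Their inner products with $\N$ therefore add up to at most $5\tau\sqrt{r\EEE}$. For the third term,
\[
\langle\N,\PP_J\Del\PP_J\A\rangle=\langle\U_J^T\N\V_J,\;\U_J^T\Del\U_J\Sig_J\rangle
\le2\sigma\Big(\frac{\tau^2}{\sigma}+\tau\sqrt{\frac tk}+\tau\sqrt{\frac\rho k}\Big)\|\Del\|_* .
\]
Use the first bound of~\eqref{eq:nuc} for the first two summands and the second bound for the last one. As $r\le\rho\le k$, the result is at most
\[
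4r\tau^2+8\rho\,\sigma\tau\sqrt{t/k}+5\tau\sqrt{r\EEE}\;\le\;8\rho\tau^2+4\rho\,t\sigma^2/k+5\tau\sqrt{r\EEE}.
\]
Altogether, $\EEE\le20\tau\sqrt{r\EEE}+17\rho\tau^2+8\rho t\sigma^2/k$. Since $20\tau\sqrt{r\EEE}\le\EEE/2+200r\tau^2$, we get $\EEE\le434\rho\tau^2+16\rho t\sigma^2/k$. By~\eqref{eq:pyth},
\begin{equation}\label{eq:frob}
\|\EE\|_F^2-\|\EE_0\|_F^2\le435\rho\tau^2+16\,\frac\rho k\,t\sigma^2 .
\end{equation}

\emph{Step 2: reduction to capped errors.}
Inequality~\eqref{eq:pert} is linear in $f$ and involves finitely many values of $f$. On a finite set, any $f\in\FFF$ agrees with a nonnegative combination of the functions $f_\theta(x)=\min(x,\theta)$, $\theta>0$, as one sees by linear interpolation. It is thus enough to treat $f_\theta$. Write $\Phi_\theta$ for $\Phi_{f_\theta}$. The Eckart--Young theorem gives
\begin{equation}\label{eq:var}
\Phi_\theta(\M)=\min_{\X}\big\{\theta\rank(\X)+\|\M-\X\|_F^2\big\}.
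\end{equation}

If $\theta\le\tau^2$, then~\eqref{eq:var} and $\rank(\EE-\EE_0)\le2r$ give $\Phi_\theta(\EE)\le\Phi_\theta(\EE_0)+2r\theta$. This proves~\eqref{eq:pert}, because $\theta=f_\theta(\tau^2)$.

Suppose next that $\theta>\tau^2$ and $\theta\ge\sigma^2/16$. By Weyl's inequality, $\sigma_i(\EE)\ge\sigma_{i+r}=\sigma_i(\EE_0)$ for all $i$. The function $f_\theta$ is $1$-Lipschitz, so $\Phi_\theta(\EE)-\Phi_\theta(\EE_0)$ is at most the left side of~\eqref{eq:frob}. Each of the $t$ indices $i\in J$ with $i>r$ contributes at least $\sigma^2/16$ to $\Phi_\theta(\EE_0)$. Hence $t\sigma^2\le16\Phi_\theta(\EE_0)$, and~\eqref{eq:pert} follows again.

\emph{Step 3: the range $\tau^2<\theta<\sigma^2/16$.}
Let $h>r$ be the number of indices with $\sigma_i^2>\theta$. Define
\[
\PP_1=\sum_{i\le h}\uu_i\uu_i^T,\qquad\PP_0=\I-\PP_1,\qquad\PP_0'=\I-\sum_{i\le h}\vv_i\vv_i^T .
\]
Then $\PP_0\A=\A\PP_0'$ has spectral norm at most $\sigma/4$, and
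\begin{equation}\label{eq:capped}
\Phi_\theta(\EE_0)=\theta(h-r)+\|\PP_0\A\|_F^2 .
\end{equation}
The diagonal entries of $\tS$ are at least $\sigma-\tau\ge3\sigma/4$. Put $a=\|\PP_0\tU\tS\|_2$ and $b=\|\PP_0'\tV\tS\|_2$. From
\[
\PP_0\tU\tS=\PP_0\tA\tV=(\PP_0\A)\PP_0'\tV+\PP_0\N\tV
\]
we get $a\le b/3+\tau$. The transposed argument gives $b\le a/3+\tau$. So $\Z:=\PP_0\tU$ satisfies
\begin{equation}\label{eq:Z}
\|\Z\tS\|_2\le\tfrac32\tau,\qquad\|\Z\|_2\le2\tau/\sigma\le\tfrac12 .
\end{equation}
In particular, $\tU^T\PP_1\tU=\I-\Z^T\Z$ is invertible. The matrix
\[
\T=\PP_1-\PP_1\tU(\I-\Z^T\Z)^{-1}\tU^T\PP_1
\]
is a projector of rank $h-r$ with $\T\tU=\mathbf 0$, so $\Pii=\I-\tP-\T$ is also a projector. We will take $\X=\T\A$ in~\eqref{eq:var}. We have $\EE-\T\A=\Pii\A-\tP\N$, and the row spaces of $\PP_0\A$ and $\PP_1\A$ are orthogonal. Therefore
\begin{equation}\label{eq:three}
\|\EE-\T\A\|_F^2\le\|\PP_0\A\|_F^2+\|\Pii\PP_1\A\|_F^2+r\tau^2 .
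\end{equation}
Using $\Pii\T=\mathbf 0$ and $\Pii\PP_1\tU=-\Pii\Z$, we find
\[
\Pii\PP_1\A=-\Pii\Z(\I-\Z^T\Z)^{-1}\tU^T\PP_1\A=-\Pii(\I-\Z\Z^T)^{-1}\big(\Z\tU^T\A\big)(\I-\PP_0').
\]
By~\eqref{eq:Z}, the matrix $\Z\tU^T\A=\Z\tS\tV^T-\Z\tU^T\N$ has spectral norm at most $2\tau$. Thus $\Pii\PP_1\A$ has rank at most $r$ and spectral norm at most $8\tau/3$. Combining~\eqref{eq:var}, \eqref{eq:capped} and~\eqref{eq:three} gives $\Phi_\theta(\EE)\le\Phi_\theta(\EE_0)+9r\tau^2$, which completes the proof.
\end{proof}

The theorem balances two effects. If few singular values lie near the cutoff, then $t$ is small and~\eqref{eq:hyp} says that they are resolved accurately. If many do, then the optimal error is itself large and absorbs the cost of choosing wrongly among them.

For a sketch with order $k$ columns, the natural size of $\tau$ is the number $\xi\ge0$ defined by
\begin{equation}\label{eq:xi}
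\xi^2=\sigma_{2k+1}^2+\frac1k\sum_{i>2k}\sigma_i^2 .
\end{equation}
At this size the bound becomes purely multiplicative. It also survives the correction that makes an approximate kernel positive semidefinite.

\begin{cor}\label{cor:rel}
In Theorem~\ref{thm:pert}, let $k$ be an integer and $\tau=c\,\xi$ with $c\ge1$. Then
\[
\Phi_f\big(\A-[\tA]_r\big)\le\big(1+2000c^2\rho/k\big)\,\Phi_f\big(\A-[\A]_r\big)\qquad\text{for all }f\in\FFF .
\]
If $\A$ is positive semidefinite, the same bound holds with $\tA$ replaced by $\big(\frac12(\tA+\tA^T)\big)_+$.
\end{cor}

\begin{proof}
Let $\A$ be positive semidefinite, so that $\V_J=\U_J$. Write $\M=\frac12(\tA+\tA^T)=\M_+-\M_-$. The difference $\M-\A$ satisfies~\eqref{eq:hyp}, and so $\|\M_-\|_2\le\tau$. For a unit vector $\x$ in the range of $\M_-$,
\[
\tfrac\sigma2\|\U_J^T\x\|_2^2\le\x^T\A\x\le\x^T\M\x+\tau\le\tau .
\]
Hence $\|\U_J^T\M_-\U_J\|_2\le2\tau^2/\sigma$, and $\M_+-\A$ satisfies~\eqref{eq:hyp} with $2\tau$ in place of $\tau$.

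For both claims it remains to bound $f(4c^2\xi^2)\le4c^2f(\xi^2)$. We may assume $\xi>0$. By~\eqref{eq:xi}, $k\xi^2\le\sum_{i>k}\min(\sigma_i^2,\xi^2)$. Concavity and monotonicity give $f(x)\ge f(\xi^2)\min(x,\xi^2)/\xi^2$. Therefore
\[
kf(\xi^2)\le\sum_{i>k}f(\sigma_i^2)\le\Phi_f(\A-[\A]_r),
\]
and we substitute this in~\eqref{eq:pert}.
\end{proof}

%----------------------------------------------------------------------
\section{The One-Pass Method}\label{sec:method}
We now show that one pass produces an approximation satisfying~\eqref{eq:hyp}. We begin with Gaussian sketches, then treat Hadamard sketches, and finally compare with other methods.

\subsection{Gaussian Sketches}
Take $m_1=4k$ and $m_2=8k$ in~\eqref{eq:GN}. For a kernel matrix, $\Ps^T\K=(\K\Ps)^T$, so both sketches are parts of a single product. Alg.~\ref{alg:main} gives the resulting procedure. Its reconstruction is the fixed-rank positive semidefinite approximation of~\cite{TYUC1}. Step~5 can be carried out within the range of $[\Q,\B^T]$. The memory is thus $\order(nk)$, and Steps 3--6 take $\order(nk^2)$ time for $k\le n$.

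\begin{algorithm}[ht]
\caption{Kernel K-means from a Split Sketch}
\label{alg:main}
\textbf{Input:} columns of $\K\in\R^{n\times n}$, rank $r$, sketch parameter $k$, number of clusters $K$

\textbf{Output:} factor $\Y$ of $\hK=\Y^T\Y$, and a partition of the data
\begin{algorithmic}[1]
\STATE draw independent Gaussian matrices $\Om\in\R^{n\times4k}$ and $\Ps\in\R^{n\times8k}$
\STATE $[\W_1,\W_2]\leftarrow\K[\Om,\Ps]$, accumulated in one pass
\STATE $\Q\leftarrow$ orthonormal basis for the range of $\W_1$
\STATE $\B\leftarrow(\Ps^T\Q)^\dagger\W_2^T$
\STATE $(\Lam,\V)\leftarrow$ the $r$ largest eigenvalues of $\frac12(\Q\B+\B^T\Q^T)$ and their eigenvectors
\STATE $\Y\leftarrow\Lam_+^{1/2}\V^T\in\R^{r\times n}$
\STATE cluster the columns of $\Y$ with K-means
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A\in\R^{n\times d}$, let $k\ge1$ be an integer, and let $0<\delta<1$. Form $\tA$ by~\eqref{eq:GN} from independent Gaussian matrices $\Om\in\R^{d\times4k}$ and $\Ps\in\R^{n\times8k}$. Put $\eps_r=C(r+\log(2/\delta))/k$. With probability at least $1-\delta$,
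\begin{equation}\label{eq:main}
\Phi_f\big(\A-[\tA]_r\big)\le(1+\eps_r)\,\Phi_f\big(\A-[\A]_r\big)
\end{equation}
for all $f\in\FFF$ and all ranks $r\ge1$ with $\eps_r\le1$. If $\A=\K$ is positive semidefinite, then on the same event~\eqref{eq:main} also holds with the output $\hK$ of Alg.~\ref{alg:main} in place of $[\tA]_r$.
\end{thm}

\begin{proof}
Let $\F=(\I-\Q\Q^T)\A$ and $\G=\Ps^T\Q$. Given $\Om$, the matrix $\G$ is Gaussian with $8k$ rows and at most $4k$ columns. It has full column rank almost surely, so
\begin{equation}\label{eq:noise}
\N=\tA-\A=-\F+\Q\G^\dagger\Ps^T\F .
\end{equation}
If $\rank(\A)\le2k$, then $\F=\mathbf 0$ almost surely and there is nothing to prove. Assume that $\rank(\A)>2k$.

\emph{The spectral norm.}
We apply~\eqref{eq:G1} and~\eqref{eq:G2} twice each, with $z=\sqrt k/4$. Splitting the SVD after $2k$ terms, we get $\|(\V_1^T\Om)^\dagger\|_2\le3/\sqrt k$ and $\|\Sig_2\V_2^T\Om\|_2\le\frac{13}4\sqrt k\,\xi$. By~\eqref{eq:range} and $\sigma_i(\F)\le\sigma_i$,
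\[
\|\F\|_2\le10\xi,\qquad\|\F\|_F^2\le2k\|\F\|_2^2+k\xi^2\le201k\xi^2 .
\]
Given $\Om$, the other two applications yield $\|\G^\dagger\|_2\le2/\sqrt k$ and $\|\Ps^T\F\|_2\le46\sqrt k\,\xi$. Thus $\|\N\|_2\le102\xi$. These bounds fail with total probability at most $4e^{-k/32}$. If some rank has $\eps_r\le1$ and $C$ is large, this is at most $\delta/2$.

\emph{The block near the cutoff.}
Fix such a rank $r$ and put $\rho=r+\log(2/\delta)\le k$. Since $\F\V_J=(\I-\Q\Q^T)\U_J\Sig_J$, the first term of~\eqref{eq:noise} satisfies
\begin{equation}\label{eq:bias}
\|\U_J^T\F\V_J\|_2=\big\|\Sig_J^{-1}(\F\V_J)^T(\F\V_J)\big\|_2\le2\|\F\|_2^2/\sigma .
\end{equation}
For the second term, condition on $\Om$ and $\G$. Because $\Q^T\F=\mathbf 0$, the matrix $\Ps^T\F$ is distributed as $\G'\F$ for a fresh Gaussian matrix $\G'$. The block is then
\[
(\U_J^T\Q\G^\dagger)\,\G'\,(\F\V_J).
\]
The outer factors are fixed and have rank at most $|J|\le r+t$. By rotation invariance, the norm of the block is at most $\|\G^\dagger\|_2\|\F\|_2$ times the norm of a Gaussian matrix with at most $|J|$ rows and columns. Apply~\eqref{eq:G1} with $z=\sqrt{2\rho}$. Outside a further event of probability $e^{-\rho}$, the block has norm at most
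\[
\frac{20\xi}{\sqrt k}\big(2\sqrt{r+t}+\sqrt{2\rho}\big)\le69\,\xi\sqrt{\frac{\rho+t}{k}} .
\]
Hence~\eqref{eq:hyp} holds with $\tau=102\xi$. The probabilities $e^{-\rho}=e^{-r}\delta/2$ sum over $r$ to less than $\delta/2$, and Corollary~\ref{cor:rel} gives both claims.
\end{proof}

For a target $0<\eps\le1$, the theorem asks for $\order((r+\log(2/\delta))/\eps)$ columns. With~\eqref{eq:cluster}, the same factor $\Y$ then satisfies
\[
\|\K-\Y^T\Y\|_F^2\le(1+\eps)\|\K-[\K]_r\|_F^2,\qquad
\LLL(\widehat\CC)-\LLL(\CC^*)\le(1+\eps)\trace(\K-[\K]_r),
\]
where $\widehat\CC$ is an optimal clustering of the columns of $\Y$. Up to the factor $1+\eps$, the second inequality is the guarantee that~\cite{PB} gives for the exact eigenvalue decomposition. Since one event covers all admissible ranks, $r$ may be selected after the pass.

\subsection{Hadamard Sketches}
The method of~\cite{PB} uses the fast Hadamard transform. Let $n$ be a power of two, padding $\K$ with zeros if necessary. A \emph{Hadamard sketch} is $\Sm=\sqrt{n/m}\,\mathbf D\mathbf H\mathbf R$. Here $\mathbf D$ is a diagonal matrix of independent random signs, $\mathbf H$ is the orthogonal Hadamard matrix, and $\mathbf R$ consists of $m$ independent uniformly chosen columns of $\I$.

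The previous proof used the independence of $\Ps^T\Q$ and $\Ps^T\F$, which is special to Gaussian matrices. We replace it by a correction from a third sketch, in the spirit of the control variates of~\cite{MMMW}. Take independent Hadamard sketches $\Sm_1,\Sm_2,\Sm_3$ and compute $\K[\Sm_1,\Sm_2,\Sm_3]$ in one pass. Let $\Q$ hold the leading $\min(2k,n)$ left singular vectors of $\K\Sm_1$, and set
\begin{equation}\label{eq:debias}
\B_0=(\Sm_2^T\Q)^\dagger\Sm_2^T\K,\qquad\B=\B_0+\Q^T\Sm_3\big(\Sm_3^T\K-\Sm_3^T\Q\B_0\big).
\end{equation}
Then continue with Step~5 of Alg.~\ref{alg:main}.

\begin{thm}\label{thm:srht}
Let $\K$ be positive semidefinite, $r\ge1$, $0<\eps\le1$, $0<\delta<1$ and $L=\log(2n/\delta)$. For a large enough absolute constant $C$, take $k=\lceil C(r+L)/\eps\rceil$ and Hadamard sketches with $m=\lceil CkL\rceil$ columns each. With probability at least $1-\delta$, the matrix $\hK$ obtained from~\eqref{eq:debias} satisfies
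\[
\Phi_f(\K-\hK)\le(1+\eps)\,\Phi_f(\K-[\K]_r)\qquad\text{for all }f\in\FFF .
\]
\end{thm}

\begin{proof}
Put $\rho=r+L$. We first check that for a fixed matrix $\M$ with $n$ rows, with probability at least $1-\delta/5$,
\begin{equation}\label{eq:amm}
\|\M^T(\Sm\Sm^T-\I)\M\|_2\le\tfrac1{16}\big(\beta\|\M\|_2+\beta^2\big),\qquad\beta^2:=\frac{\|\M\|_F^2+\rho\|\M\|_2^2}{k}.
\end{equation}
The argument is that of~\cite{Tropp11}. The norm of a row of $\sqrt n\,\mathbf H\mathbf D\M$ is a convex $\|\M\|_2$-Lipschitz function of the signs, with mean at most $\|\M\|_F$. It exceeds $\|\M\|_F+z\|\M\|_2$ with probability at most $e^{-z^2/8}$~\cite[Proposition 2.1]{Tropp11}. Take a union bound over the rows and fix $\mathbf D$ outside an event of probability $\delta/10$. Then $\M^T\Sm\Sm^T\M$ has mean $\M^T\M$. It is a sum of $m$ independent positive semidefinite terms, supported on a space of dimension at most $n$, each of norm at most $b=\order(k\beta^2/m)$. The variance of the sum has norm at most $b\|\M\|_2^2$. The matrix Bernstein inequality~\cite[Theorem 1.4]{Tropp12} bounds the deviation by $\order(\sqrt{bL}\,\|\M\|_2+bL)$, except with probability $\delta/10$. As $bL=\order(\beta^2/C)$, this proves~\eqref{eq:amm}.

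We use~\eqref{eq:amm} five times, each time conditioning on the earlier sketches. Define $\xi$ by~\eqref{eq:xi} with $\A=\K$.

First take $\Sm_1$ and $\M=\K((\K^2+\xi^2\I)^\dagger)^{1/2}$. Here $\|\M\|_2\le1$ and $\|\M\|_F^2\le3k$, so
\[
\tfrac12(\K^2+\xi^2\I)\preceq\K\Sm_1\Sm_1^T\K+\xi^2\I\preceq\tfrac32(\K^2+\xi^2\I).
\]
For $\F=(\I-\Q\Q^T)\K$ this gives
\[
\|\F\|_2^2\le2\big(\sigma_{2k+1}(\K\Sm_1)^2+\xi^2\big)\le3(\sigma_{2k+1}^2+\xi^2)\le6\xi^2,
\]
and hence $\|\F\|_F^2\le13k\xi^2$.

Next take $\Sm_2$ with $\M=\Q$ and with $\M=\F$. We find that $\Sm_2^T\Q$ has full column rank, $\|(\Sm_2^T\Q)^\dagger\|_2\le\sqrt2$, and $\|\Sm_2^T\F\|_2=\order(\xi)$. The residual
\[
\F_0=\K-\Q\B_0=\F-\Q(\Sm_2^T\Q)^\dagger\Sm_2^T\F
\]
therefore has $\|\F_0\|_2=\order(\xi)$ and $\|\F_0\|_F^2=\order(k\xi^2)$. Since $\Q^T\K=\B_0+\Q^T\F_0$,
\begin{equation}\label{eq:noise2}
\N=\Q\B-\K=-\F+\Q\Q^T(\Sm_3\Sm_3^T-\I)\F_0 .
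\end{equation}
If $\xi=0$, then $\N=\mathbf 0$ and we are done.

Otherwise, take $\Sm_3$ with $\M=[\Q,\ \F_0/\xi]$. The off-diagonal block in~\eqref{eq:amm} shows that $\|\N\|_2=\order(\xi)$. Finally take $\Sm_3$ with $\M=[\Q\Q^T\U_J,\ \F_0\V_J/\xi]$. This matrix has $\|\M\|_2=\order(1)$ and $\|\M\|_F^2=\order(\min(|J|,k))$, so $\beta=\order(\min\{1,\sqrt{(\rho+t)/k}\})$. The second term of~\eqref{eq:noise2} thus contributes $\order(\xi\sqrt{(\rho+t)/k})$ to $\|\U_J^T\N\V_J\|_2$, while the first term obeys~\eqref{eq:bias}. So~\eqref{eq:hyp} holds with $\tau=\order(\xi)$, where the constant does not depend on $C$, and Corollary~\ref{cor:rel} applies.
\end{proof}

\subsection{Comparison with Other Methods}
Two familiar reconstructions use the same columns both to find the range and to fit the eigenvalues. One is the Nystr\"om approximation $\W(\Om^T\W)^\dagger\W^T$, where $\W=\K\Om$. The other is the one-pass eigenvalue decomposition of~\cite{HMT} adopted in~\cite{PB}. We consider the version in which $\Q$ holds the $r$ leading left singular vectors of $\W$, the equation $\B(\Q^T\Om)=\Q^T\W$ is solved by least squares, and the output is $\Q\B\Q^T$. Both can badly underestimate the top eigenvalue, whatever the distribution of $\Om$. Wang and Zhang~\cite{WZ} used an example of the same kind against column sampling.

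\begin{prop}\label{prop:fail}
Let $n\ge40m$ and $r=1$. For every distribution of a nonzero $\Om\in\R^{n\times m}$ there is a positive definite $\K$ such that, with probability at least $0.9$,
\[
\|\K-\hK\|_F\ge\frac{\sqrt n}{80m}\,\|\K-[\K]_1\|_F .
\]
Here $\hK$ is the Nystr\"om approximation, its truncation, or the one-pass eigenvalue decomposition above.
\end{prop}

\begin{proof}
For some coordinate vector $\vv$, the squared norm $\alpha$ of its projection on the range of $\Om$ has mean at most $m/n$. So $\alpha\le10m/n$ with probability at least $0.9$. Let $\K=\I+\lambda\vv\vv^T$ with $\lambda=n/(20m)-1\ge n/(40m)$. For nonzero $\x$ in the range of $\Om$,
\begin{equation}\label{eq:ratio}
\frac{\|\K\x\|_2^2}{\x^T\K\x}\le1+\lambda(\lambda+1)\alpha\le1+\frac\lambda2 .
\end{equation}
The spectral norm of the Nystr\"om approximation is the maximum of this ratio. For the other method, let $(s,\q,\z)$ be the leading singular triplet of $\W$, and put $\x=\Om\z$, so that $\K\x=s\q$. The least-squares solution is a scalar of absolute value at most
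\[
\frac{s}{\|\Om^T\q\|_2}\le\frac{s}{\q^T\Om\z}=\frac{\|\K\x\|_2^2}{\x^T\K\x}.
\]
In every case $\|\hK\|_2\le1+\lambda/2$ by~\eqref{eq:ratio}. Thus $\|\K-\hK\|_F\ge\lambda/2$, whereas $\|\K-[\K]_1\|_F<\sqrt n$.
\end{proof}

Finally, we show that no reconstruction improves the order of Theorem~\ref{thm:main}. Clarkson and Woodruff~\cite{CW} proved a corresponding lower bound on the number of bits stored. The statement below allows exact real products and uses only kernel matrices. These are symmetric, so products with the transpose give no extra power.

\begin{thm}\label{thm:lower}
Let $1\le r\le m$ and $n\ge401m$. Consider any randomized algorithm that chooses $\Om\in\R^{n\times m}$ without seeing $\K$, observes $\K\Om$, and returns a matrix $\X$ of rank at most $r$.
\begin{enumerate}
\item[(a)] There is a positive semidefinite $\K$ such that, with probability at least $4/5$,
\[
\|\K-\X\|_{(p)}^p\ge\Big(1+\frac r{600m}\Big)\|\K-[\K]_r\|_{(p)}^p\qquad\text{for all }1\le p\le2 .
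\]
\item[(b)] If $r=1$ and $p>2$, there is a positive semidefinite $\K$ such that, with probability at least $4/5$,
\[
\|\K-\X\|_{(p)}\ge\frac{\lfloor(n-1)/2\rfloor^{1/2-1/p}}{10\sqrt m}\,\|\K-[\K]_1\|_{(p)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to find a random $\K$ on which every deterministic algorithm fails. We may assume that $\Om$ has orthonormal columns. Let $\lambda\ge2$, and let $h$ be an integer with $50\lambda^2m\le h\le(n-r)/2$. Take
\[
\K=\mathbf O\,\diag(\lambda\I_r,\ \I_h,\ \mathbf 0)\,\mathbf O^T
\]
with $\mathbf O$ a uniformly random orthogonal matrix. Let $\PP$ project on the top eigenspace, and let $\T$ project on the range of $[\Om,\K\Om]$.

By rotation invariance, we may compute the law of $\trace(\T\PP)$ with $\mathbf O=\I$ and $\Om$ Gaussian. Let $\G_2,\G_1,\G_0$ be the row blocks of $\Om$ for the eigenvalues $\lambda,1,0$. Then $\T$ projects on the range of
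\[
[\K\Om,\ (\I-\K)\Om]=\begin{pmatrix}\lambda\G_2&(1-\lambda)\G_2\\ \G_1&\mathbf 0\\ \mathbf 0&\G_0\end{pmatrix}.
\]
The Gram matrix of these columns dominates $\diag(\G_1^T\G_1,\G_0^T\G_0)$. The mean of an inverse Wishart matrix satisfies $\Ex(\G_j^T\G_j)^{-1}\preceq\I/(h-m-1)$ for $j=0,1$. Hence $\Ex\trace(\T\PP)\le2\lambda^2rm/(h-m-1)$.

Return to the fixed $\Om$. Given $\K\Om$, the law of $\K$ is invariant under conjugation by orthogonal maps that fix the range of $\T$ pointwise. Therefore
\[
\Ex\big[(\I-\T)\PP(\I-\T)\,\big|\,\K\Om\big]\preceq\frac r{n-2m}\,\I .
\]
Let $\Pii$ be a projector of rank $r$, determined by $\X$, whose range contains that of $\X$. Since $\|\Pii\PP\|_F^2\le2\|\T\PP\|_F^2+2\|\Pii(\I-\T)\PP\|_F^2$,
\[
\Ex\trace(\Pii\PP)\le\frac{4\lambda^2rm}{h-m-1}+\frac{2r^2}{n-2m}\le\frac r{10}.
\]
So $\trace(\Pii\PP)\le r/2$ with probability at least $4/5$. We work on this event. Let $s_i$ be the singular values of $(\I-\Pii)\K=(\I-\Pii)(\K-\X)$. They satisfy $\sigma_{i+r}(\K)\le s_i\le\sigma_i(\K-\X)$ and $s_i\le\lambda$.

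For (a), take $\lambda=2$ and $h=200m$. As $\K^2\preceq\I+3\PP$,
\[
\sum_is_i^2=h+4r-\trace(\Pii\K^2)\ge h+\tfrac32r,\qquad\text{while}\qquad\sum_i\sigma_{i+r}(\K)^2=h .
\]
For $1\le p\le2$, the derivative of $x^{p/2}$ is at least $1/4$ on $(0,4]$. Thus $\sum_is_i^p\ge h+3r/8$, and the optimal value is $h$.

For (b), take $h=\lfloor(n-1)/2\rfloor$ and $\lambda=\sqrt{h/(50m)}$. Applying $(\I-\Pii)\K$ to the top eigenvector gives $s_1\ge\lambda/\sqrt2$. The optimal error is $h^{1/p}$.
\end{proof}

Part (a) shows that order $r/\eps$ columns are necessary when $\eps$ is below an absolute constant and $n$ is at least a large multiple of $r/\eps$. Part (b) shows that for $p>2$ even a constant factor takes $\Omega(n^{1-2/p})$ columns. Among the Schatten norms, Theorem~\ref{thm:main} therefore covers exactly those that admit a sketch size independent of $n$.

%----------------------------------------------------------------------
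\section{Conclusions}\label{sec:conclusions}
We determined, up to an absolute constant, how many non-adaptive matrix--vector products are needed to approximate a large matrix at rank $r$ with relative error $\eps$ in the Schatten $p$-norms with $1\le p\le2$. The answer is $r/\eps$, the same order as for the two-pass randomized SVD. For kernel matrices these products form a single sketch, and the output is a set of $r$-dimensional features ready for K-means.

The perturbation theorem behind this result applies to any approximation that is accurate in the spectral norm and more accurate on the block near the cutoff. Our constants are large and we have not tried to optimize them or to test the method numerically. The best leading constant remains open, as does the need for the logarithmic factors with Hadamard sketches.

%----------------------------------------------------------------------
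\end{document}
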